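\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\title{Hardness of Nonnegative Tensor Completion\\ via Planted Bicliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor completion is believed to be unable to reach its information-theoretic rate in polynomial time. At fixed order, the reductions that support this belief start from conjectures that are already about tensors or hypergraphs. This paper derives the barrier from a conjecture about graphs. Consider $n$ uniformly sampled noisy entries of a tensor of order $p$ and dimension $r$. Under the bipartite planted clique conjecture, we prove that the best exponent in a polynomial-time mean squared error bound $r^\gamma/n$ is $\gamma=p/2$, already at nonnegative rank two. The information-theoretic exponent is $\gamma=1$. Our approach is a reduction that turns a wide matrix with a sparse spike into a spiked tensor with independent Gaussian noise. It also derives the tensor PCA conjecture from the same assumption and, for even orders, derives the whole subexponential time--signal tradeoff of tensor PCA from that of sparse PCA. For arbitrary sampling distributions and $p\geq4$, we show that the ordinary planted clique conjecture already forces a polynomial gap.
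\end{abstract}

\section{Introduction}

A tensor of order $p$ and dimension $r$ is an array $\psi\in\R^{r\times\cdots\times r}$ with $p$ indices. If its rank is bounded then it is described by $O(r)$ numbers, and $n$ noisy random entries determine it up to a mean squared error of about $r/n$. For uniformly sampled matrices this error is attained in polynomial time. For $p\geq3$, the known general polynomial-time guarantees have $r^{p/2}$ in place of $r$. Worst-case NP-hardness \citep{hillar2013} does not explain the loss, because an estimator sees random data and need not solve any particular optimization problem.

\subsection{Past Approaches to Hardness of Tensor Completion}

\citet{bugg2022} complete nonnegative tensors by least squares over a 0-1 polytope. Their sample complexity is linear in $r$, but their algorithm calls an integer programming oracle and their optimization problem is NP-hard. Polynomial-time methods for general tensors stop at $r^{p/2}$ \citep{barak2016,montanari2018,xia2021}, unless the sampled positions can be designed \citep{luo2026}. The case of nonnegative rank one has a convex formulation \citep{aswani2016}. It is natural to ask whether nonnegativity permits optimal rates in polynomial time at higher ranks.

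There are two kinds of evidence for a barrier at $r^{p/2}$. The first consists of lower bounds for restricted algorithms, such as sum-of-squares relaxations \citep{barak2016} and low-degree polynomials \citep{kunisky2019}. The second consists of reductions. \citet{barak2016} relate completion to refuting random constraint satisfaction problems. For fully observed tensors, including the tensor PCA model of \citet{montanari2014}, there are reductions from planted cliques in hypergraphs \citep{zhang2018,brennan2020,luo2022} and from noisy XOR \citep{bresler2026}. In each of these, the problem assumed to be hard already has order at least three. \citet{bangachev2024} start instead from dense noisy linear equations, and their lower bounds are superpolynomial when the order grows.

For matrices the situation is better: the hardness of sparse PCA and of submatrix detection follows from the hardness of finding a clique in a graph \citep{berthet2013,ma2015,brennan2018}. \citet{luo2020} posed the problem of connecting the hypergraph assumption to the graph assumption. \citet{frieze2008} and \citet{brubaker2009} do build a tensor from a graph, and its spectral norm reveals the clique. However, the entries of that tensor are strongly dependent, so a statistical guarantee for independent noise does not apply to it. We know of no earlier reduction that obtains the $r^{p/2}$ barrier from a problem on graphs or matrices.

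\subsection{Contributions}

This paper gives such a reduction. It starts from the bipartite planted clique conjecture of \citet{brennan2020}, in which the two sides of the graph have polynomially related sizes. We sum tensor products of the columns of a wide matrix. The many ordinary columns produce independent Gaussian noise, while the few planted columns add up to one rank-one spike (Theorem~\ref{thm:lift}). The conjectured threshold of the matrix problem is mapped to the conjectured threshold of the tensor problem. There are three consequences.

First, the bipartite conjecture implies the tensor PCA conjecture at every order (Theorem~\ref{thm:pca}). It also implies that $p/2$ is the optimal polynomial-time exponent for completion at nonnegative rank two (Theorem~\ref{thm:uniform} and Corollary~\ref{cor:exponent}). The estimator may return any tensor.

Second, for even $p$ the reduction carries the conjectured subexponential running time of sparse PCA \citep{ding2024} onto the known time--signal tradeoff of tensor PCA (Theorem~\ref{thm:subexp}). Under that conjecture, completion at the information-theoretic rate needs time $\exp(r^{1-o(1)})$, so exhaustive search is essentially optimal.

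Third, when the sampling distribution is arbitrary, as in the guarantees of \citet{bugg2022}, a polynomial gap appears at sample sizes $r^\nu$ with $\nu$ arbitrarily close to one. For $p\geq4$, a separate construction obtains this gap from the ordinary planted clique conjecture (Theorem~\ref{thm:general}).

All our lower bounds are conditional, and the unbalanced bipartite conjecture is not known to follow from the ordinary one. The bounds concern the rate at which the error tends to zero. They do not show that $r^{p/2}$ samples are needed for constant error.

\section{Reduction from Matrices to Tensors}

Let $[s]=\{1,\ldots,s\}$, and let $\one_A$ be the indicator vector of a set $A$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The symbols $G$ and $W$ denote a matrix and a tensor with independent $\cN(0,1)$ entries. Orders, ranks and exponents are fixed, and constants $C$ may depend on them. Limits are taken as $m\to\infty$. A quantity is \emph{negligible} if it is $O(m^{-c})$ for every $c$.

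Distances between laws are in total variation, written $\tv$. A test \emph{solves} a testing problem if the sum of its two error probabilities tends to zero. If a map sends the two hypotheses of one problem to within $o(1)$ of those of another, then composing it with a test for the second problem solves the first. Algorithms may be randomized. As is customary for average-case reductions, we allow real arithmetic and exact sampling of normal and uniform variables.

\subsection{Gaussian Matrices from Bipartite Graphs}

We need two standard devices \citep{ma2015,brennan2018}, and we include their proofs.

\begin{proposition}
\label{prop:gauss}
Let $\mu=1/\log m$. There are polynomial-time maps with the following properties.
\begin{enumerate}
\item[(i)] For every $\theta$, the first map sends $z\sim\cN(\theta,1)$ to $M$ independent $\cN(\theta/\sqrt M,1)$ variables.
\item[(ii)] The second map sends the bit $1$ to $\cN(\mu,1)$, and sends a fair bit to within negligible distance of $\cN(0,1)$.
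\end{enumerate}
\end{proposition}

\begin{proof}
For (i), draw independent standard normals $g_1,\ldots,g_M$ with average $\bar g$. The variables $z/\sqrt M+g_j-\bar g$ are jointly Gaussian, with the required means and identity covariance.

For (ii), let $\phi_\theta$ be the density of $\cN(\theta,1)$ and put $\zeta=\int(\phi_\mu-2\phi_0)_+$. The integrand vanishes for $z\leq(\log2)/\mu$, so $\zeta$ is negligible. On input $0$, sample from the density $f=(2\phi_0-\phi_\mu)_+/(1+\zeta)$. Rejection sampling from $\phi_0$ does this with acceptance probability at least $1/2$, so $m$ attempts suffice except with negligible probability. A fair bit gives the density $(f+\phi_\mu)/2$, and $\int|(f+\phi_\mu)/2-\phi_0|\leq\zeta$.
\end{proof}

\subsection{Constructing a Spiked Tensor}

Let $Y^{(1)},\ldots,Y^{(p)}$ be $m\times N$ matrices, and let $Y^{(j)}_a$ be the $a$-th column of $Y^{(j)}$. Define
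\begin{equation}
\label{eq:lift}
T=\frac1{\sqrt N}\sum_{a=1}^N Y^{(1)}_a\otimes\cdots\otimes Y^{(p)}_a .
\end{equation}
Our main technical result identifies the law of this tensor when the matrices contain a sparse spike.

\begin{theorem}
\label{thm:lift}
Let $u\in\R^m$ satisfy $\|u\|^2\leq m$, and let $v\in[-1,1]^N$ have at most $K$ nonzero entries. Suppose $Y^{(1)},\ldots,Y^{(p)}$ are independent copies of $uv^\top+G$, and put $\tau=N^{-1/2}\sum_av_a^p$. Then
\begin{equation}
\label{eq:tv}
\tv\big(T,\ \tau u^{\otimes p}+W\big)\leq C\,m^{p-1/2}\Big(\frac1{\sqrt N}+\frac KN\Big)+C\,\|u\|\sqrt{\frac{m^{p-1}K}{N}} .
\end{equation}
\end{theorem}

\begin{proof}
We first condition on $Y^{(2)},\ldots,Y^{(p)}$. View $Z_a=Y^{(2)}_a\otimes\cdots\otimes Y^{(p)}_a$ as a vector of length $m^{p-1}$, and define
\[
b=\frac1{\sqrt N}\sum_av_aZ_a,\qquad \Sigma=\frac1N\sum_aZ_aZ_a^\top .
\]
Write $Y^{(1)}_a=v_au+G_a$. Unfolding $T$ along its first index gives
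\[
T=ub^\top+\frac1{\sqrt N}\sum_aG_aZ_a^\top .
\]
Conditionally, the $m$ rows of the second term are independent with law $\cN(0,\Sigma)$.

We claim that replacing $\Sigma$ by $I$ changes this conditional law by at most $2\sqrt m\,\|\Sigma-I\|_F$. The claim is trivial if $\|\Sigma-I\|_F>1/2$. Otherwise all eigenvalues $\lambda_i$ of $\Sigma$ are at least $1/2$, and the relative entropy is
\[
\frac m2\sum_i(\lambda_i-1-\log\lambda_i)\leq\frac m2\|\Sigma-I\|_F^2 .
\]
Pinsker's inequality then proves the claim. Two Gaussian laws with identity covariance are at distance at most half the Euclidean distance between their means. Averaging over the conditioning, we obtain
\begin{equation}
\label{eq:twoterms}
\tv\big(T,\ \tau u^{\otimes p}+W\big)\leq2\sqrt m\;\E\|\Sigma-I\|_F+\tfrac12\|u\|\;\E\big\|b-\tau u^{\otimes(p-1)}\big\| .
\end{equation}

Next we bound the covariance term. The variable $\|Y^{(j)}_a\|^2$ has mean at most $2m$ and variance at most $6m$. Hence $\E\|Z_a\|^2\leq(2m)^{p-1}$ and $\E\|Z_a\|^4\leq(10m^2)^{p-1}$. Since the $Z_a$ are independent,
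\[
\E\|\Sigma-\E\Sigma\|_F^2\leq(10m^2)^{p-1}/N .
\]
The matrix $\E Z_aZ_a^\top-I=(I+v_a^2uu^\top)^{\otimes(p-1)}-I$ vanishes when $v_a=0$. For every $a$ it is positive semidefinite with trace at most $(2m)^{p-1}$. Thus
\[
\|\E\Sigma-I\|_F\leq(2m)^{p-1}K/N .
\]

Last we bound the mean term. Since $\E Z_a=v_a^{p-1}u^{\otimes(p-1)}$, we have $\E b=\tau u^{\otimes(p-1)}$. At most $K$ summands of $b$ are nonzero, so $\E\|b-\E b\|^2\leq(2m)^{p-1}K/N$. Substituting these three bounds into \eqref{eq:twoterms} proves the result.
\end{proof}

\begin{rem}
For $u=0$ this is a central limit theorem for Wishart-type tensors, and sharper results of that kind are known; see \citet{bubeck2016} for matrices and \citet{mikulincer2022} for tensors. What we use is the behavior of the planted columns. When $K\approx\sqrt N$, their means add up to a spike with $\tau\approx1$, while their fluctuations are of order $\sqrt{K/N}\approx N^{-1/4}$. A wide matrix therefore removes the unwanted terms at no cost in signal.
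\end{rem}

\subsection{Random Entries from a Spiked Tensor}

The completion problem has independent samples with bounded values. The next result produces them from a Gaussian tensor, losing only logarithmic factors.

\begin{proposition}
\label{prop:sample}
Let $q\geq2$ and $m^q\leq n\leq m^{O(1)}$. There is a number $0<\kappa\leq1/\log m$ with $\kappa^2=m^{q+o(1)}/n$, and a polynomial-time map with the following property. For every tensor $\Theta$ of order $q$ and dimension $m$ with $\|\Theta\|_{\max}\leq1$, it sends $\Theta+W$ to within negligible distance of $n$ independent pairs $(x,y)$. Here $x$ is uniform on $[m]^q$, and $y\in\{0,1\}$ has conditional mean
\[
\psi_x=\tfrac12(1+\kappa\Theta_x).
\]
\end{proposition}

\begin{proof}
Let $M=\lceil6n/m^q+\log^2m\rceil$ and $\kappa=1/(\sqrt M\log m)$. Use Proposition~\ref{prop:gauss}(i) to split each entry into $M$ independent copies. Draw the $n$ positions independently and uniformly. By the Chernoff bound, some position occurs more than $M$ times with probability at most $m^q2^{-M}$, which is negligible. For each drawn position $x$, take an unused copy $z\sim\cN(\Theta_x/\sqrt M,1)$. Let $\bar z$ be $z/\log m$ clipped to $[-1,1]$, and output $y=1$ with probability $(1+\bar z)/2$. Gaussian tail bounds show that $|\E\bar z-\kappa\Theta_x|$ is negligible, and so is the sum of $n$ such errors.
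\end{proof}

The signal contained in these samples has size
\begin{equation}
\label{eq:size}
m^{-q}\,\big\|\psi-\tfrac12\big\|_F^2=m^{o(1)}\,\|\Theta\|_F^2/n .
\end{equation}

\section{Complexity of Tensor PCA}

\emph{Tensor PCA} of order $p$ and strength $\lambda$ is the problem of testing $W$ against $\lambda w^{\otimes p}+W$, where $w\sim\cN(0,I_m/m)$ is independent of $W$. Exhaustive search solves it when $\lambda^2\geq Cm$. The tensor PCA conjecture states that polynomial time does not suffice when $\lambda^2=m^{p/2-\epsilon}$.

\subsection{Polynomial Time}

In the \emph{bipartite planted clique problem} we observe an $m\times N$ binary matrix. Under the null hypothesis its entries are independent fair bits. Under the alternative, sets $A\subseteq[m]$ and $S\subseteq[N]$ of sizes $s$ and $K$ are drawn uniformly, and the entries in $A\times S$ are then set to one. \citet{brennan2020} conjecture that this problem is hard whenever $m$ and $N$ are polynomially related, $s=o(\sqrt m)$, and $K=o(\sqrt N)$. They support the conjecture with low-degree and statistical query lower bounds. We need only a weaker form.

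\begin{conj}[Bipartite planted clique]
\label{conj:bpc}
Fix an integer $a\geq1$ and $0<\eta<1/2$. No polynomial-time test solves the bipartite planted clique problem with $N=m^a$, $s=\lfloor m^{1/2-\eta}\rfloor$, and $K=\lfloor N^{1/2-\eta}\rfloor$.
\end{conj}

For tensors of order $p$ we use the single case $a=2p$.

\begin{proposition}
\label{prop:bpc}
Take the parameters of Conjecture~\ref{conj:bpc} with $a=2p$. There is a polynomial-time map that sends the null instance to within $o(1)$ of $W$, and the planted instance with row set $A$ to within $o(1)$ of $\beta\one_A^{\otimes p}+W$. Here $\beta\in(0,1]$ is a known number, and
\[
\|\beta\one_A^{\otimes p}\|_F^2=m^{p/2-5p\eta+o(1)} .
\]
\end{proposition}

\begin{proof}
Apply parts (ii) and then (i) of Proposition~\ref{prop:gauss} to every entry, with $M=p$. Given $A$ and $S$, this produces $p$ independent copies of $uv^\top+G$ up to negligible error, where $u=\mu\one_A/\sqrt p$ and $v=\one_S$. Under the null hypothesis the same holds with $u=0$ and $v=0$. Output the tensor \eqref{eq:lift}. We have $N=m^{2p}$, $K\leq m^p$, and $\|u\|\leq m^{1/4}$, so the right side of \eqref{eq:tv} is $O(m^{-1/4})$. The spike has entries $\beta=(K/\sqrt N)(\mu/\sqrt p)^p=m^{-2p\eta+o(1)}$ on $A^p$, and its squared norm is $\beta^2s^p$.
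\end{proof}

\begin{theorem}
\label{thm:pca}
Assume Conjecture~\ref{conj:bpc}. For every $p\geq3$ and $\epsilon>0$, no polynomial-time test solves tensor PCA of order $p$ with $\lambda^2=m^{p/2-\epsilon}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:bpc} with $5p\eta<\min\{\epsilon,1\}$. Then rotate all $p$ modes by the same uniformly random orthogonal matrix. The law of $W$ is invariant under every such rotation. The planted output is thus within $o(1)$ of $\Lambda\bar w^{\otimes p}+W$, where $\bar w$ is uniform on the unit sphere and independent of $W$, and $\Lambda=\beta s^{p/2}$ satisfies $\Lambda/\lambda\to\infty$.

For $c\in[0,1]$ and a fresh noise tensor $W'$, the map
\begin{equation}
\label{eq:shrink}
T\mapsto cT+\sqrt{1-c^2}\,W'
\end{equation}
multiplies the spike by $c$ and preserves the law of the noise. Let $R$ be the norm of a fresh $\cN(0,I_m/m)$ vector, and use $c=\min\{1,\lambda R^p/\Lambda\}$. With probability $1-o(1)$ the spike becomes $\lambda(R\bar w)^{\otimes p}$, and $R\bar w\sim\cN(0,I_m/m)$. The null output remains within $o(1)$ of $W$. A polynomial-time test for tensor PCA would therefore contradict Conjecture~\ref{conj:bpc}.
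\end{proof}

\begin{rem}
Taking $R=1$ gives the same result for a spike that is uniform on the sphere. We do not reduce to the hypergraph planted clique problem itself. For 3-uniform hypergraphs of density $1/2$, that problem is solved by exhaustive search in time $m^{O(\sqrt{\log m})}$, so such a reduction would also beat the $m^{O(\log m)}$ search for bicliques.
\end{rem}

\subsection{Subexponential Time}

We next show that the reduction preserves more than the polynomial-time threshold. For $0<\delta<1$ define
\[
\alpha(\delta)=\tfrac p2-\delta\big(\tfrac p2-1\big).
\]
For even $p$, tensor PCA with $\lambda^2=m^{\alpha(\delta)}$ can be solved in time $\exp(m^{\delta+o(1)})$ \citep{bhattiprolu2017,raghavendra2017,wein2019}.

\emph{Sparse PCA} has a tradeoff of its own. We observe $m$ independent vectors in $\R^N$, and test the law $\cN(0,I)$ against $\cN(0,I+\theta vv^\top/K)$. Here $v$ is drawn once, uniformly among vectors in $\{0,\pm1\}^N$ with $K$ nonzero entries. Below the spectral threshold $\theta^2=N/m$, \citet{ding2024} give algorithms whose running time is exponential in $K^2/(\theta^2m)$, up to logarithmic factors. They also give low-degree evidence that this is optimal. The following statement is the form of that prediction that we use.

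\begin{conj}[Sparse PCA]
\label{conj:spca}
Fix an integer $a\geq2$ and $0<\eta<\delta<1$. Let $N=m^a$, $\theta^2=N/m^{1+\eta}$, and $K=\lceil\theta m^{(1+\delta)/2}\rceil$. No test with running time $\exp(m^{\delta-\eta})$ solves sparse PCA.
\end{conj}

\begin{proposition}
\label{prop:spca}
Let $p\geq4$ be even, and take the parameters of Conjecture~\ref{conj:spca} with $a=2p$. There is a polynomial-time map that sends the two hypotheses of sparse PCA to within $o(1)$ of those of tensor PCA, with a known strength $\Lambda$ satisfying $\Lambda^2\asymp m^{\alpha(\delta)-\eta}$.
\end{proposition}

\begin{proof}
Under the alternative, the data matrix can be written as $\sqrt{\theta m/K}\,wv^\top+G$ with $w\sim\cN(0,I_m/m)$. Proposition~\ref{prop:gauss}(i) gives $p$ conditionally independent copies of $uv^\top+G$, where $u=\sqrt{\theta m/(pK)}\,w$. Output the tensor \eqref{eq:lift}. The parameters satisfy
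\[
\theta m/K\asymp m^{(1-\delta)/2},\qquad K^2/N\asymp m^{\delta-\eta},\qquad K/N\asymp m^{(\delta-\eta)/2-p}.
\]
With probability $1-o(1)$ we have $\|w\|^2\leq2$, and hence $\|u\|\leq m^{(1-\delta)/4}$. On this event the right side of \eqref{eq:tv} is $O(m^{(\delta-1)/2}+m^{-1/4})=o(1)$. The null case is $u=0$ and $v=0$. Since $p$ is even, $\tau=K/\sqrt N$. The spike is therefore $\Lambda w^{\otimes p}$, with
\[
\Lambda^2=\frac{K^2}N\Big(\frac{\theta m}{pK}\Big)^p\asymp m^{\delta-\eta+p(1-\delta)/2}=m^{\alpha(\delta)-\eta}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:subexp}
Assume Conjecture~\ref{conj:spca}. For every even $p\geq4$, $0<\delta<1$, and $\epsilon>0$, no test with running time $\exp(m^\delta)$ solves tensor PCA of order $p$ with $\lambda^2=m^{\alpha(\delta)-\epsilon}$.
\end{theorem}

\begin{proof}
Choose $\delta_1\in(\delta,1)$ close to $\delta$, and then $\eta>0$ small, so that
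\begin{equation}
\label{eq:choice}
\delta<\delta_1-\eta\qquad\text{and}\qquad\alpha(\delta_1)-\eta>\alpha(\delta)-\epsilon .
\end{equation}
Apply Proposition~\ref{prop:spca} with parameters $(\delta_1,\eta)$, followed by \eqref{eq:shrink} with $c=\lambda/\Lambda$. A test as in the statement would solve sparse PCA in time $m^{O(1)}+\exp(m^\delta)\leq\exp(m^{\delta_1-\eta})$.
\end{proof}

\begin{rem}
Evenness is used only to keep $\sum_av_a^p$ of order $K$. The proof also covers odd $p\geq3$ if Conjecture~\ref{conj:spca} is assumed for a skewed centered spike, whose nonzero entries are $1$ and $-1/2$ in proportions $1:2$.
\end{rem}

\section{Tensor Completion}

The nonnegative rank $\rank_+(\psi)$ is the least number of nonnegative rank-one tensors with sum $\psi$. For order $p\geq3$ and dimension $r$, let
\[
\cT_k=\{\psi:\ \rank_+(\psi)\leq k,\ \|\psi\|_{\max}\leq1\}.
\]
We observe independent pairs $(x\langle i\rangle,y\langle i\rangle)$ for $i\in[n]$. The position $x\langle i\rangle$ has a known distribution $P$ on $[r]^p$, and $y\langle i\rangle\in[0,1]$ has conditional mean $\psi_{x\langle i\rangle}$. Write $\|f\|_P^2=\sum_xP(x)f_x^2$. The \emph{risk} of an estimator $\widehat\psi$ on $\cT_k$ is the supremum of $\E\|\widehat\psi-\psi\|_P^2$ over $\psi\in\cT_k$ and over these noise models. Our lower bounds use only $y\langle i\rangle\in\{0,1\}$, and they place no restriction on the form of $\widehat\psi$.

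\subsection{Statistical Guarantees}

If running time is ignored, the risk is $O(r\log n/n)$ for every $P$. Indeed, every member of $\cT_k$ has factors with entries in $[0,1]$. Rounding them to multiples of $1/n$ gives a class of at most $(n+1)^{kpr}$ tensors that approximates $\cT_k$ entrywise to within $kp/n$. The standard bound for least squares over a finite class then applies.

For comparison with our lower bounds, we record a polynomial-time guarantee. The estimator is a variant of the spectral methods of \citet{montanari2018} and \citet{xia2021}. We include a proof because we need a bound on all of $\cT_k$, with no assumption on singular values.

\begin{proposition}
\label{prop:upper}
For uniform $P$, there is a polynomial-time estimator with risk at most $Cr^{p/2}(\log r)^2/n$ on $\cT_k$.
\end{proposition}

\begin{proof}
We may assume that $n\geq r^{p/2}$ and that $r$ is large. Split the data into three batches of size $n'=\lfloor n/3\rfloor$. Let $e_x$ denote a standard basis tensor. From batch $l$ form $\Psi_l=(r^{p/2}/n')\sum_iy\langle i\rangle e_{x\langle i\rangle}$, whose mean is $\bar\psi=r^{-p/2}\psi$. Every fixed orthogonal projection $Q$ on the space of tensors satisfies
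\begin{equation}
\label{eq:var}
\E\|Q(\Psi_l-\bar\psi)\|_F^2\leq\rank(Q)/n' .
\end{equation}
Fix a mode $j$, and let $M$, $M+E_1$, and $M+E_2$ be the $r\times r^{p-1}$ unfoldings of $\bar\psi$, $\Psi_1$, and $\Psi_2$ along it. Let $Q_j$ maximize $\langle Q(M+E_1),M+E_2\rangle$ over rank-$k$ orthogonal projections on $\R^r$, which is a symmetric eigenvalue problem. The estimator is $\widehat\psi=r^{p/2}(Q_1\otimes\cdots\otimes Q_p)\Psi_3$.

Put $R_j=M-Q_jM$. Let $Q^*$ be a rank-$k$ orthogonal projection with $Q^*M=M$, and let $V$ project onto the row space of $M$. Optimality of $Q_j$ gives
\[
0\leq-\|R_j\|_F^2-\langle R_j,E_1+E_2\rangle+\langle(Q_j-Q^*)E_1,E_2\rangle .
\]
Since $R_j=R_jV$, it follows that
\begin{equation}
\label{eq:bias}
\|R_j\|_F^2\leq\|(E_1+E_2)V\|_F^2+4k\|E_1E_2^\top\| .
\end{equation}
By \eqref{eq:var}, the first term has mean at most $2kr/n'$.

For the second term we use the matrix Bernstein inequality \citep{tropp2015}. If a random $d_1\times d_2$ matrix $X$ has $\|X\|\leq L$ and $\|\E XX^\top\|,\|\E X^\top X\|\leq\sigma^2$, then the average $\bar X$ of $n'$ independent copies satisfies
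\[
\E\|\bar X-\E X\|\leq C\sigma\sqrt{\log(d_1+d_2)/n'}+CL\log(d_1+d_2)/n' .
\]
Write $(a,b)$ for the unfolded position of a sample. The choice $X=r^{p/2}y\,e_ae_b^\top$ has $L=r^{p/2}$ and $\sigma^2=r^{p-1}$, so $\E\|E_2\|\leq C\sqrt{r^{p-1}/n}\,\log r$. Now condition on $E_2$ and take $X=r^{p/2}y\,e_a(E_2e_b)^\top$. We may use $\sigma^2=r\|E_2\|^2$ and $L=r^{p/2}\max_b\|E_2e_b\|$. The largest number of samples in one column has mean at most $C(n/r^{p-1}+\log r)$. Hence
\[
\E\max_b\|E_2e_b\|\leq1+C(r^{p/2}/n)(n/r^{p-1}+\log r)\leq C\log r ,
\]
and so $\E\|E_1E_2^\top\|\leq Cr^{p/2}(\log r)^2/n$. Finally, \eqref{eq:var} bounds the risk by $\sum_j\E\|R_j\|_F^2+k^p/n'$, and \eqref{eq:bias} completes the proof.
\end{proof}

\subsection{Computational Complexity}

We first convert an estimator into a test by validating it on fresh samples.

\begin{proposition}
\label{prop:test}
Let $\Pi$ be a distribution on tensors with entries in $[0,1]$ such that $\|\psi-\frac12\|_P^2\geq\Delta$ almost surely, where $n\Delta\to\infty$. Suppose that for $\psi\sim\Pi$, a procedure uses $n$ binary samples and achieves $\|\widehat\psi-\psi\|_P^2\leq\Delta/4$ with probability $1-o(1)$. Then with $2n$ samples, one call to the procedure, and polynomial extra time, we can solve the problem of testing $\psi\equiv\frac12$ against $\psi\sim\Pi$.
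\end{proposition}

\begin{proof}
Compute $f=\widehat\psi-\frac12$ from the first $n$ samples, and let $g=\psi-\frac12$. From the remaining samples compute
\[
Z=\frac1{\sqrt n\,\|f\|_P}\sum_{i=n+1}^{2n}f_{x\langle i\rangle}\big(2y\langle i\rangle-1\big),
\]
with $Z=0$ if $\|f\|_P=0$. Given $f$ and $\psi$, its variance is at most one and its mean is $2\sqrt n\langle f,g\rangle_P/\|f\|_P$. The mean is zero under the null hypothesis. If $\|f-g\|_P\leq\|g\|_P/2$, then $\langle f,g\rangle_P\geq\|g\|_P^2/2$ and $\|f\|_P\leq3\|g\|_P/2$, so the mean is at least $\frac23\sqrt{n\Delta}$. By Chebyshev's inequality, the test that rejects when $Z\geq\frac13\sqrt{n\Delta}$ has vanishing error.
\end{proof}

We can now prove our main lower bound.

\begin{theorem}
\label{thm:uniform}
Fix $p\geq3$, $\nu>1$, and $\epsilon>0$. Let $P$ be uniform, $n=\lfloor r^\nu\rfloor$, and $d=\min\{r,n^{1/p}\}$.
\begin{enumerate}
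\item[(a)] Under Conjecture~\ref{conj:bpc}, no polynomial-time estimator has risk at most $d^{p/2-\epsilon}/n$ on $\cT_2$ for all large $r$.
\item[(b)] Let $p$ be even and $0<\delta<1$. Under Conjecture~\ref{conj:spca}, no estimator with running time $\exp(d^\delta)$ has risk at most $d^{\alpha(\delta)-\epsilon}/n$ on $\cT_{2^{p-1}}$ for all large $r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose such an estimator exists. Given $m$, put $\omega=\max\{1,p/\nu\}$ and $r=m\lceil m^{\omega-1}\rceil$. Then $m\leq d\leq2m$ and $m^p\leq n\leq m^{O(1)}$.

We first obtain an estimator for dimension $m$. Identify $[r]$ with $[m]\times[r/m]$. A tensor of dimension $m$ extends to dimension $r$ by ignoring the second component of each index, and this preserves membership in $\cT_k$. Appending independent uniform second components turns samples of the small tensor into samples of its extension. Run the estimator, and average its output over the second components. By convexity, averaging does not increase the error.

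For (a), apply Proposition~\ref{prop:bpc} with $5p\eta<\min\{\epsilon,1\}$, and then use Proposition~\ref{prop:sample} to generate $2n$ samples. Up to distance $o(1)$, they come from $\psi\equiv\frac12$ under the null hypothesis, and under the alternative from
\begin{equation}
\label{eq:ranktwo}
\psi=\tfrac12\one^{\otimes p}+\tfrac12\kappa\beta\,\one_A^{\otimes p}\in\cT_2 .
\end{equation}
By \eqref{eq:size}, the quantity $\Delta=\|\psi-\frac12\|_P^2$ equals $m^{p/2-5p\eta+o(1)}/n$. Thus $n\Delta\to\infty$, and the assumed risk is $o(\Delta)$. Markov's inequality and Proposition~\ref{prop:test} give a polynomial-time test that contradicts Conjecture~\ref{conj:bpc}.

For (b), choose $(\delta_1,\eta)$ as in \eqref{eq:choice} and apply Proposition~\ref{prop:spca}. With probability $1-o(1)$ we have $\|w\|\geq1/2$ and $\|w\|_{\max}\leq(\log m)/\sqrt m$, and we condition on this event. Then $\Theta=\Lambda w^{\otimes p}$ satisfies $\|\Theta\|_{\max}\leq1$ and $\|\Theta\|_F^2\geq4^{-p}\Lambda^2$. Proposition~\ref{prop:sample} gives $2n$ samples from $\psi=\frac12(\one^{\otimes p}+z^{\otimes p})$, where $z=(\kappa\Lambda)^{1/p}w\in[-1,1]^m$. This tensor lies in $\cT_{2^{p-1}}$, because
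\[
\tfrac12\big(\one^{\otimes p}+z^{\otimes p}\big)=\sum_{\substack{\sigma\in\{\pm1\}^p\\ \sigma_1\cdots\sigma_p=1}}\ \bigotimes_{j=1}^p\frac{\one+\sigma_jz}2 .
\]
By \eqref{eq:size}, we may take $\Delta=m^{\alpha(\delta_1)-\eta+o(1)}/n$. Since $\alpha(\delta_1)>1>\eta$, we have $n\Delta\to\infty$. By \eqref{eq:choice}, the assumed risk is $o(\Delta)$. Proposition~\ref{prop:test} then solves sparse PCA in time $m^{O(1)}+\exp((2m)^\delta)\leq\exp(m^{\delta_1-\eta})$, which is a contradiction.
\end{proof}

\begin{cor}
\label{cor:exponent}
Assume Conjecture~\ref{conj:bpc}, and fix $p\geq3$ and $k\geq2$. Consider the exponents $\gamma$ for which some polynomial-time estimator has risk $O(r^\gamma/n)$ on $\cT_k$, under uniform sampling, for all $r$ and all $n\leq r^p$. Their infimum is $p/2$.
\end{cor}

\begin{proof}
Every $\gamma>p/2$ is attained by Proposition~\ref{prop:upper}. Conversely, Theorem~\ref{thm:uniform}(a) gives $\gamma\geq\nu/2$ for every $1<\nu<p$.
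\end{proof}

\begin{rem}
The lower bound in Corollary~\ref{cor:exponent} uses only sample sizes at which a vanishing fraction of the entries is seen. The hard tensors \eqref{eq:ranktwo} are convex combinations of zero and two 0-1 rank-one tensors, so they lie in the unit polytope of \citet{bugg2022}. Also, $\alpha(\delta)>1$ for every $\delta<1$. For even $p$, part (b) with $\nu=p$ therefore rules out risk $r^{1+o(1)}/n$ in time $\exp(r^\delta)$.
\end{rem}

\subsection{Arbitrary Sampling Distributions}

For $n\leq r^p$, the lower bound of Theorem~\ref{thm:uniform}(a) is about $n^{-1/2}$. This exceeds the information-theoretic rate when $\nu>2$. If the estimator must work for every $P$, we can reach all $\nu>1$. We can also use the following assumption on ordinary graphs \citep{jerrum1992,berthet2013}.

\begin{conj}[Planted clique]
\label{conj:pc}
Fix $0<\eta<1/2$. No polynomial-time test solves the problem of distinguishing a uniformly random graph on $2m$ vertices from the same graph with a clique planted on $\lfloor m^{1/2-\eta}\rfloor$ random vertices.
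\end{conj}

\begin{theorem}
\label{thm:general}
Fix $\epsilon>0$, and let $n=\lfloor r^\nu\rfloor$. In each of the following cases, no polynomial-time estimator has risk at most $(r/n)^{\xi+\epsilon}$ on $\cT_k$ for every $P$ and all large $r$.
\begin{enumerate}
\item[(a)] Conjecture~\ref{conj:bpc} holds, $p\geq3$, $1<\nu\leq p$, $\xi=p/(2p-2)$, and $k=2$.
\item[(b)] Conjecture~\ref{conj:pc} holds, $p\geq4$ is even, $1<\nu\leq4p/(p+2)$, $\xi=2p/(3p-2)$, and $k$ is a sufficiently large constant depending on $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta$ with $0<5p\eta<\min\{\epsilon,1\}$. In each case we construct a dimension $r_0$, a distribution $P_0$ on $[r_0]^p$, and a prior $\Pi$. From a clique instance we will be able to generate $n'$ samples, for any prescribed $m^q\leq n'\leq Cm^q$. Up to distance $o(1)$, they come from $\psi\equiv\frac12$ under the null hypothesis and from $\psi\sim\Pi$ under the alternative. Call a 0-1 rank-one tensor, or zero, a \emph{box}. Each $\psi\sim\Pi$ will have the form
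\begin{equation}
\label{eq:boxes}
\psi=\tfrac12+c\,(\text{a sum of $k-1$ boxes}),\qquad0\leq c\leq\tfrac1{2(k-1)},
\end{equation}
with deterministic $c$, and it will satisfy $\|\psi-\frac12\|_{P_0}^2\geq\Delta$.

For (a), use \eqref{eq:ranktwo} with $q=p$, $r_0=m$, and uniform $P_0$. Then $\Delta=m^{-p/2-5p\eta+o(1)}$.

For (b), set $q=2$ and $s=\lfloor m^{1/2-\eta}\rfloor$. Split the vertices into two halves, and let $A,S\subseteq[m]$ be the parts of the clique in them. Applying Proposition~\ref{prop:gauss}(ii) to the edges between the halves gives $\mu\one_A\one_S^\top+G$. Proposition~\ref{prop:sample} then gives uniform samples from the matrix $\frac12+c\one_A\one_S^\top$, where $c=\kappa\mu/2$. Note that $c\to0$ and $c=m^{-o(1)}$.

We encode this matrix in a tensor of much smaller dimension. Partition $[m]$ into $H=\lceil\sqrt m\rceil$ groups of size at most $H$, and let $L=\lceil1/\eta\rceil$. The probability that $A$ or $S$ has more than $L$ elements in some group is at most $2H(Hs/2m)^{L+1}=o(1)$. Also $|A|,|S|\geq s/4$ with probability $1-o(1)$. We condition on both good events. We can then partition $A$ into $A_1,\ldots,A_L$ and $S$ into $S_1,\ldots,S_L$ so that each part meets each group at most once.

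Let $t=p/2$ and $b=\lceil H^{1/t}\rceil$. Label each $i\in[m]$ by its group $h(i)$ and by digits $d_1(i),\ldots,d_t(i)\in[b]$ that identify it within the group. Define
\[
\iota_j(i)=\big(h(i),d_j(i)\big)\in[H]\times[b],\qquad \iota(i)=\big(\iota_1(i),\ldots,\iota_t(i)\big).
\]
Send the matrix position $(i,i')$ to the tensor position $(\iota(i),\iota(i'))$, and let $P_0$ be the resulting law. The dimension is $r_0=Hb\asymp m^{1/2+1/p}$. All coordinates of $\iota(i)$ name the same group, and $A_l$ has at most one element in that group. Hence $\iota(i)\in\prod_j\iota_j(A_l)$ if and only if $i\in A_l$, and likewise for $S_{l'}$. On the support of $P_0$, the matrix $\one_A\one_S^\top$ is therefore the sum of the $L^2$ boxes that indicate the sets $\prod_j\iota_j(A_l)\times\prod_j\iota_j(S_{l'})$. This gives \eqref{eq:boxes} with $k=L^2+1$ and $\Delta=c^2(s/4m)^2=m^{-1-2\eta+o(1)}$.

We now treat both cases together. Let $B$ be the least positive integer for which $r=Br_0$ satisfies $r^{\nu-1}\geq m^q/r_0$. The restrictions on $\nu$ give $r_0^\nu=O(m^q)$. Thus $r\leq m^{O(1)}$, $n/r\asymp m^q/r_0$, and $m^q/2\leq n/B\leq Cm^q$. It follows that
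\[
(r/n)^{\xi+\epsilon}\asymp
\begin{cases}
m^{-p/2-\epsilon(p-1)}&\text{in case (a)},\\
m^{-1-\epsilon(3/2-1/p)}&\text{in case (b)}.
\end{cases}
\]
In both cases this is $o(\Delta)$, and $m^q\Delta\to\infty$.

Suppose an estimator as in the statement exists. Set $n_1=2\lceil n/B\rceil$ and $n'=2n_1$. Given $n_1$ samples from $\psi\sim\Pi$, we estimate $\psi$ as follows. Identify $[r]$ with $[B]\times[r_0]$. Let $P$ choose one of the $B$ diagonal blocks uniformly, and then choose a position in it according to $P_0$. Place the unknown $\psi$ in a uniformly random block $J$, and fill the other blocks with independent draws from $\Pi$. These draws take polynomial time, using rejection sampling with negligible failure probability in case (b). Concatenating the factor vectors of corresponding boxes gives a tensor of dimension $r$ with these diagonal blocks. It again has the form \eqref{eq:boxes}, so it lies in $\cT_k$.

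Generate $n$ samples from this tensor, using the supplied samples for block $J$. By Chebyshev's inequality, the supply runs out with probability at most $B/n=o(1)$. Run the estimator and return its $J$-th diagonal block. With an unlimited supply, $J$ would be independent of the large tensor and of the data. The expected squared $P_0$-error on block $J$ would then equal the expected squared $P$-error, which is $o(\Delta)$. So the returned block has squared error at most $\Delta/4$ with probability $1-o(1)$. Proposition~\ref{prop:test}, applied with $n_1$ samples, now contradicts the relevant conjecture.
\end{proof}

\begin{rem}
The information-theoretic exponent is $\xi=1$, and both exponents above are smaller. Appending a constant mode extends (b) to odd $p\geq5$, with the parameters of order $p-1$. In (a), $\xi\to1/2$ as $p$ grows. The squared error bound of order $\sqrt{r/n}$ proved by \citet{bugg2022} thus has the largest exponent that a polynomial-time method could attain at every order, even for nonnegative rank two.
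\end{rem}

\section{Conclusion}

We gave a reduction from sparse spiked matrices to spiked tensors. It shows that the barrier at $r^{p/2}$ for tensor PCA and for nonnegative tensor completion follows from a conjecture about bipartite graphs. For even orders, it also shows that the subexponential tradeoff for tensor PCA follows from the one for sparse PCA. Two questions remain open. The first is whether the ordinary planted clique conjecture suffices under uniform sampling, since our construction needs an unbalanced graph to supply enough independent noise. The second is whether a graph problem can also explain the conjectured need for $r^{p/2}$ samples at constant accuracy.

\end{document}
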